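# Shortening a Planar Grid Path to at Most Its Homotopic Optimum in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The HVG algorithm of Senthil Kumar, Aine and Likhachev turns a grid-based path into a collision-free path no longer than the shortest path in its homotopy class. On a path of $n$ steps it can read $\Omega(n^2)$ cells. We give a deterministic algorithm that obtains the same guarantee in $O(n\log^3 n)$ time, whatever the size of the map and without preprocessing it. The setting is a planar grid of free and blocked cells in which paths may use the entire boundary of every free cell. The guarantee is also strengthened: one output satisfies it for every norm and for the number of crossings of every line. Like that of HVG, the output may lie in another homotopy class. We prove that this freedom is necessary for speed. Without preprocessing, finding the shortest homotopic path itself requires $\Omega(n^2)$ cell reads, even with randomization. The HVG guarantee requires $\Omega(n)$ reads, so our running time is optimal up to logarithmic factors.

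## Introduction

A planner that searches a grid returns a path with only a few possible headings, and this path is usually shortened afterwards. Senthil Kumar, Aine and Likhachev (2022) gave this second stage a guarantee. Their Homotopic Visibility Graph (HVG) algorithm takes a grid-based path $P$ and returns a collision-free path $\hat P$ with

$$\operatorname{length}(\hat P)\le \operatorname{length}(P_{opt}), \tag{1}$$

where $P_{opt}$ is the Euclidean shortest path homotopic to $P$. HVG works directly on the grid, which matters when the map changes too often to maintain a triangulation. However, its scans can cover an area quadratic in the number $n$ of steps of $P$. This cost may look unavoidable, since one blocked cell anywhere between $P$ and $P_{opt}$ can change $P_{opt}$.

We show that it can be avoided. Our algorithm, Window Pivoting (WP), achieves (1) in $O(n\log^3 n)$ time for every grid-based path, including paths that cross themselves. Free space is taken to be the union of the closed free cells. The output turns only at convex obstacle corners, and it enters and leaves each half-plane no more often than any path homotopic to $P$. The main idea is that $O(\log^2 n)$ line-of-sight scans suffice to find a point through which the path can be routed without loss, whatever the unread cells contain.

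The next sections review earlier work, fix terminology, describe WP and prove its guarantee (Theorem 1). We then prove lower bounds for maps that have not been preprocessed (Theorem 2). Guarantee (1) needs $\Omega(n)$ cell reads, whereas computing $P_{opt}$ or a globally shortest path needs $\Omega(n^2)$.

## Related Work

Greedy shortcutting and string pulling (Han, Uras and Koenig 2020) operate on the grid itself but do not come with guarantee (1). Awad et al. (2026) study the limits of repeated shortcutting and obtain a notion of optimality different from homotopic optimality. Sui (2026) uses local exchanges to reach a cheapest *grid* walk in a homotopy class, which can still be longer than $P_{opt}$. The closest work is HVG, which searches a visibility graph on the corners found by axis-parallel scans from $P$.

Any-angle planners solve the planning problem from the beginning. Theta* (Daniel et al. 2010) need not return a shortest path. Anya (Harabor et al. 2016) does, and Zou and Borst (2026) develop further optimal planners. Our quadratic lower bound applies to every optimal planner that does not preprocess the map. Collision checks have also been studied as a complexity measure for search on a given graph (Haghtalab et al. 2018).

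In computational geometry, Hershberger and Snoeyink (1994) compute $P_{opt}$ by running the funnel algorithm (Lee and Preparata 1984) in the universal cover of a triangulated domain. They also treat non-Euclidean metrics. Efrat, Kobourov and Lubiw (2006) and Bespamyatnikh (2003) give output-sensitive algorithms for point obstacles. These methods are fast once the obstacles or the triangulation are supplied. On a raw grid they are subject to our quadratic lower bound. We know of no earlier subquadratic worst-case bound for (1) in this setting.

Several of our tools are borrowed. Covering spaces and reduced crossing words are standard (Hershberger and Snoeyink 1994; Cabello et al. 2004), as are visibility windows (Suri 1990). Shooting a ray and deciding on which side the goal lies is used in small-workspace algorithms for simple polygons (Asano et al. 2011; Har-Peled 2016). The recursion in Lemma 8 follows Quickhull (Eddy 1977), and the lower bounds use the usual sensitivity argument from query complexity. Our contribution is the splitting step of Lemmas 3–6, which is valid although most obstacles are unknown, and the resulting complexity bounds.

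## Terminology

**Map:** The plane is divided into unit cells. Finitely many are free and the others are blocked. The free space $F$ is the union of the closed free cells. A path may therefore touch obstacles and pass between two blocked cells that meet diagonally. A *convex corner* is a vertex of a blocked cell whose two edge-neighbours at that vertex are free.

**Paths:** All paths are polygonal, and homotopies fix endpoints. A *grid-based path* is a sequence of steps, each a side or a diagonal of a free cell. A *unit-step path* uses no diagonals. We write $azb$ for the path formed by $[a,z]$ and $[z,b]$.

**Model:** A *probe* reads one cell in constant time. Coordinates are relative to the start of the path, and operations on $O(\log n)$-bit integers take constant time. A segment of length $\lambda$ is tested for collision in $O(1+\lambda)$ time.

**Costs:** A *test function* has the form $f(p)=\phi(\langle u,p\rangle)$, with $u\in\mathbb R^2$ and $\phi$ monotone. It is monotone along every segment. For a path $Q=(q_0,\dots,q_r)$ put

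$$V_f(Q)=\sum_i|f(q_{i+1})-f(q_i)|,\qquad L_f(Q)=\inf\{V_f(Q'):Q'\text{ homotopic to }Q\}.$$

A *cost* $\Phi_f$ is either $V_f$ or $L_f$. A superscript indicates the space in which homotopies are taken. Costs are subadditive under concatenation, satisfy $\Phi_f\le V_f$, and do not increase when the space is enlarged. With $u_\theta=(\cos\theta,\sin\theta)$ we have

$$\operatorname{length}(Q)=\tfrac12\int_0^\pi V_{\langle u_\theta,\cdot\rangle}(Q)\,d\theta. \tag{2}$$

**Chains:** Let $\ell$ be a vertical line $x=x_0$ with $x_0\in\mathbb Z+\frac12$. The components of $F\cap\ell$ are *gates*. A *sheet* is a copy of the part of $F$ in one of the two closed half-planes bounded by $\ell$. A *chain* $Y=Y_0\cup\dots\cup Y_m$ consists of sheets from alternating sides, with $Y_{i-1}$ glued to $Y_i$ along one gate $d_i$, and $d_i\ne d_{i+1}$. Subchains are denoted by $Y_{<j}$, $Y_{\ge j}$, and so on.

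A chain projects to $F$, and projecting a path does not increase its costs. On a chain we also admit the test functions $h_0,\dots,h_m$, where $h_i$ is the distance to $\ell$ on $Y_i$ and is zero elsewhere. They too are monotone along segments, and $V_x=\sum_i V_{h_i}$.

**Windows:** Let $Q$ be a path in a chain and let $z$ be a point of the chain lying over $\ell$. A *window* from $z$ is a segment $W=[v,e]$, possibly a single point, with these properties:

- The segment $[z,e]$ lies in one sheet and contains $v$, and $v\notin\ell$.
- The points $v$ and $e$ lie on the boundaries of two different specified blocked cells.
- No endpoint of $Q$ lies on $W$.

Joining $v$ and $e$ to the centres of their cells extends $W$ to a simple planar arc $J_W$ with $J_W\cap F=W$. The window is *essential* if the part of $Q$ in its sheet has non-zero algebraic intersection number with $J_W$. Intersection numbers are evaluated after a generic infinitesimal translation of one curve. They are unchanged by deformations during which neither curve meets an endpoint of the other.

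**Targets:** A *target* for $(Q,z)$ is an essential window, or a set $\{p\}$ where $p$ is an endpoint of $Q$ and $[z,p]$ lies in one sheet. We allow $p=z$. The *near end* of a target is its point closest to $z$.

Two or more pairwise disjoint targets *surround* $z$ if, in the plane, $z$ lies in the convex hull of their near ends. Each target lies on a ray from $z$. Hence $z$ then lies in the convex hull of every set that meets all these targets.

## WP Algorithm

WP cuts the path at the middle column of its bounding box and recurses on at most three pieces. The input is first converted to a unit-step path.

**Algorithm 1: WP$(P)$**, for a unit-step path $P$ from $s$ to $g$.

1. Let $[x_{\min},x_{\min}+w]$ be the $x$-range of $P$. If $w=0$, return $[s,g]$.
2. Let $R$ be the bounding box of $P$, enlarged by one cell on every side. In lines 3–6, treat cells outside $R$ as blocked. Let $\ell$ be the line $x=x_{\min}+\lfloor w/2\rfloor+\frac12$.
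3. Unroll $P$ into a path $Q$ in a chain $Y_0\cup\dots\cup Y_m$ (Lemma 2).
4. Put $X_i=V_{h_i}(Q)$. Choose $j$ so that $\sum_{i<j}X_i$ and $\sum_{i>j}X_i$ are both at most $\frac12\sum_iX_i$.
5. If $j>0$, split $Q$ at $d_j$ into a left piece, a link and a remainder (Lemma 6). Otherwise the remainder is $Q$.
6. If $j<m$, split the remainder at $d_{j+1}$ into a middle piece, a link and a right piece. Otherwise the remainder is the middle piece.
7. Project each piece to $F$, convert it to a unit-step path (Lemma 7), and apply WP to it.
8. Tighten each link (Lemma 8), and return the concatenation of all the results.

**Splitting at a gate:** An inner binary search over directions finds a target on each side of a point of the gate. An outer binary search moves the point until it is surrounded. Every homotopic path must visit all the targets, and we show that these visits pay for passing through the surrounded point $z$. A *link* is the resulting path $azb$ between two lattice points.

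**Execution of WP:** Let $[2,3]\times[0,1]$ be the only blocked cell near the path $P$ with turning points $(0,0),(0,3),(5,3),(5,0)$. Then $\ell$ is $x=2.5$, and the chain has two sheets. The search returns $z=(2.5,1)$. It is surrounded by two horizontal windows, which run from $(2,1)$ and $(3,1)$ to the sides of $R$. The part of $P$ above $y=1$ is discarded, with no need to verify that the region it encloses is free. The pieces $(0,0),(0,1),(2,1)$ and $(3,1),(5,1),(5,0)$ are shortened recursively. The result is $(0,0),(2,1),(3,1),(5,0)$.

## Proof

Lemmas 1–3 give operations that increase neither the cost of a path nor the optimum of its class. Lemmas 4–6 use them to split a path at a prescribed gate. Lemmas 7 and 8 return the pieces and links to the lattice. Theorem 1 combines these steps.

Let $Z$ be a chain, or a covering space of a chain or of $F$. Let $S\subseteq Z$ be a closed polygonal subset. Suppose that $Z\setminus S$ is a finite disjoint union of open sets $U$, called *branches*, and that the boundary of each $U$ lies in a segment $W_U\subseteq S$, possibly a point.

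The *fold* of a path onto $S$ replaces every maximal excursion into a branch by the segment of $W_U$ joining its ends. If an endpoint of the path lies in $U$, a prescribed point of $W_U$ is used in its place. In our applications no branch contains both endpoints.

**Lemma 1:** Homotopic paths in $Z$ have folds that are homotopic in $S$. If both endpoints of $Q$ lie in $S$, its fold $\bar Q$ satisfies $\Phi_f^S(\bar Q)\le\Phi_f^Z(Q)$ for every cost.

**Proof:** By the Tietze extension theorem, the identity on $W_U$ extends to a continuous map $U\cup W_U\to W_U$ that sends any endpoint in $U$ to its prescribed point. Together with the identity on $S$, these maps form a retraction $r:Z\to S$. The paths $r\circ Q$ and $\bar Q$ differ only in subpaths that lie in a common segment and have the same ends. They are therefore homotopic in $S$, which proves the first claim.

Replacing a subpath by a segment does not increase $V_f$. Applying this to $Q$ proves the inequality for $V_f$. Applying it to every path homotopic to $Q$, and using the first claim, proves it for $L_f$. ∎

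**Lemma 2:** Let $P$ be a unit-step path with $k\ge1$ steps from $s$ to $g$, and let $R$ and $\ell$ be as in Algorithm 1. Let $F_R$ be the union of the free cells in $R$. In $O(k)$ time one can compute a chain $Y$ over $F_R$ and a path $Q$ from $s\in Y_0$ to $g\in Y_m$, with $O(k)$ segments, such that $\Phi_f^Y(Q)\le\Phi_f^F(P)$ for every planar test function $f$.

**Proof:** For any half-integer vertical line, begin with one sheet and repeatedly attach a new sheet from the opposite side along every unused gate. The result is a covering space whose sheets form a tree. Lifting $P$ preserves its costs, by homotopy lifting. The sheets on the tree path between the lifted endpoints form a chain. By Lemma 1, folding onto this chain does not increase costs. The same construction works for horizontal lines and for finite unions of axis-parallel rectangles.

For the analysis only, apply the construction successively to the four lines at distance $\frac12$ outside the bounding box of $P$. Each chain has one sheet, and $P$ is unchanged. The final space is contained in $F_R$. Thus $\Phi_f^{F_R}(P)\le\Phi_f^F(P)$.

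Now apply the construction to $F_R$ and $\ell$. Probing one column of $R$ identifies the gates. One pass over $P$ with a stack, cancelling consecutive crossings of the same gate, gives $d_1,\dots,d_m$. A second pass identifies the excursions from the chain and replaces them. Sheets are represented only by their indices. ∎

In Lemmas 3–6 the free space is $F_R$. A convex corner of $F_R$ is also one of $F$. Indeed, if two diagonally opposite cells at a vertex lie in $R$, then all four cells at that vertex do.

**Lemma 3:** Let $Q$ be a path between distinct points $s,g$ of a chain $Y$. Suppose that at most four given targets surround $z$. In time linear in the number of segments of $Q$, one can compute near ends $a,b$ of given targets, a path $Q_1$ from $s$ to $a$, and a path $Q_2$ from $b$ to $g$, such that for every cost

$$\Phi_f^Y(Q_1)+V_f(azb)+\Phi_f^Y(Q_2)\le\Phi_f^Y(Q). \tag{3}$$

If $\{g\}$ is a given target, then $b=g\ne a$. Symmetrically, if $\{s\}$ is a given target, then $a=s\ne b$.

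**Proof:** *The cover.* Choose small disjoint neighbourhoods $N_W$ of the given windows in $Y$. The arc $J_W$ divides $N_W\setminus W$ into two open sides, either of which may be empty. For each element $\omega$ of the free group generated by the windows, take a copy of $Y$ with the windows removed. For each $\omega$ and $W$, take a copy of $N_W$. Glue its first side to copy $\omega$ and its second side to copy $\omega W$.

This gives a covering space $Z$ of $Y$. The copies of the cut chain are the vertices of a tree, and the lifts of the windows are its edges. Each lifted window therefore separates $Z$ into two open sides.

Lift $Q$ to a path from $\tilde s$ to $\tilde g$. The tree path between these points spells the reduced crossing word of $Q$. An essential window has non-zero exponent sum, so it occurs in that word. List the following sets in order:

1. $\{\tilde s\}$, if $\{s\}$ is a given target;
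2. the lifted windows along the tree path;
3. $\{\tilde g\}$, if $\{g\}$ is a given target.

Every given target has a lift in the list, so the list has at least two entries. Let $A$ and $B$ be the first and last entries, with near ends $a$ and $b$. If $A=\{\tilde s\}$, put $Z_A=A$. Otherwise let $Z_A$ be $A$ together with its side containing $\tilde s$. Define $Z_B$ symmetrically.

The closed sets $Z_A$ and $Z_B$ are disjoint, and their boundaries lie in $A$ and $B$. Every path between them meets every entry of the list.

*The inequality.* Let $\gamma$ be any path from $\tilde s$ to $\tilde g$. Let $\gamma_A$ be its fold onto $Z_A$, ending at $a$. Let $\gamma_B$ be its fold onto $Z_B$, starting at $b$. We claim that

$$V_f(\gamma_A)+V_f(azb)+V_f(\gamma_B)\le V_f(\gamma). \tag{4}$$

Consider the closures of the maximal subpaths of $\gamma$ outside $Z_A\cup Z_B$. Call one a *passage* if it joins a point $p\in A$ and a point $q\in B$, in either direction. There is at least one passage.

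A passage $\beta$ visits all the targets, so $z$ lies in the convex hull of its planar projection. By continuity, every linear function takes its value at $z$ somewhere on $\beta$. The same follows for every planar test function. It also holds for every $h_i$, because $\beta$ meets $\ell$, where $h_i=0=h_i(z)$. Hence

$$
\begin{aligned}
V_f(\beta)&\ge |f(p)-f(z)|+|f(z)-f(q)|\\
&=|f(p)-f(a)|+V_f(azb)+|f(b)-f(q)|.
\end{aligned}\tag{5}
$$

The equality uses $a\in[z,p]$, $b\in[z,q]$ and monotonicity along segments.

An excursion from $Z_A$ that misses $Z_B$ pays for its own replacement segment. Every other excursion begins with a passage, leaving $A$ at some point $p$. If the excursion returns, it ends with another passage, arriving at some $p'\in A$. Its replacement then costs at most $|f(p)-f(a)|+|f(p')-f(a)|$. If it does not return, its replacement costs $|f(p)-f(a)|$.

Thus the first terms on the last line of (5) pay for the remaining new segments of $\gamma_A$, and each is used once. Symmetrically, the third terms pay for those of $\gamma_B$. One middle term pays for $azb$. The retained parts of $\gamma$ in $Z_A$ and $Z_B$ are disjoint, so (4) follows.

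*The output.* Let $Q_1,Q_2$ be the projections to $Y$ of the two folds of the lifted $Q$. Then (4) gives (3) for $V_f$. Any path homotopic to $Q$ lifts to a homotopic path $\gamma$. By Lemma 1, $\gamma_A$ and $\gamma_B$ project to paths homotopic to $Q_1$ and $Q_2$. Taking the infimum in (4) gives (3) for $L_f$.

Each segment of $Q$ meets each window in at most one interval. The reduced word and both folds can therefore be computed with a stack in linear time. ∎

We next show how to find targets. Put $N=k+2$, which bounds the side lengths of $R$. Let $M$ be a power of two with $8N^2<M\le16N^2$. A point of $\ell$ is *critical* if its height is a fraction with denominator at most $2N$. It is a *sample* if its height is an odd multiple of $1/M$. We use three facts:

- No sample is critical, while both ends of every gate are critical.
- A line through two lattice points of $R$ can meet $\ell$ only at a critical point.
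- Distinct critical points are at least $1/(4N^2)>2/M$ apart. At most one lies between consecutive samples.

A sample is *adjacent* to $z$ if no critical point lies strictly between them. Every point of a gate has an adjacent sample in that gate.

**Lemma 4:** Let $Q$ be a path with $O(N)$ segments from a lattice point $s\in Y_0$ to a point of $Y_{\ge j}$, where $1\le j\le m$. Let $z_0\in d_j$ be a sample. In $O(N\log N)$ time one can find a lattice point $v\in Y_{j-1}$ with the following property.

For every $z\in d_j$ to which $z_0$ is adjacent, $[z,v]$ lies in $Y_{j-1}$, and the ray from $z$ through $v$ carries a target for $(Q,z)$ in $Y_{j-1}$. Its near end is $s$ or a convex corner. Given $z$, this target is computable in constant additional time.

**Proof:** Assume that $Y_{j-1}$ is a left sheet. Fold $Q$ onto it, and extend the result along $d_j$ to the lower end $o$ of $d_j$. This gives a planar path $K$ on the left of $\ell$. It starts at $s$ if $j=1$, and on the different gate $d_{j-1}$ otherwise. Away from $\ell$, it is exactly the part of $Q$ in $Y_{j-1}$.

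*Rays.* Consider rays from $z_0$ in directions $(-1,\sigma)$. A lattice point of $R$ on the left of $\ell$ corresponds to a value $\sigma=2t/(Mr)$, where $t$ is an integer and $r$ is odd with $0<r<2N$. Distinct lattice points give distinct values, because $z_0$ is not critical. These values differ by more than $2/M^2$, and none is an odd multiple of $1/M^2$.

Follow a ray that avoids these values until it first enters a blocked cell. Let $J_\sigma$ be the arc that goes from $z^*=z_0+(\frac14,0)$ to $z_0$, follows the ray to the entry point, and ends at the centre of that cell. Let $I(\sigma)$ be its intersection number with $K$. One value of $I$ takes $O(N)$ time.

If $|\sigma|>2N$, the ray stops at the cell immediately below or above $d_j$. Close $J_\sigma$ with the segment from the centre of that cell to $z^*$, which misses $K$. The resulting quadrilateral contains no lattice point and meets no other gate, so it does not enclose the start of $K$. It encloses $o$ exactly when the ray points downward. Thus $I(\sigma)=\pm1$ for $\sigma<-2N$, and $I(\sigma)=0$ for $\sigma>2N$.

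Bisection with $O(\log N)$ evaluations now finds consecutive odd multiples $\sigma,\sigma'$ of $1/M^2$ with $I(\sigma)\ne I(\sigma')$.

*A target from $z_0$.* While a ray turns without passing a lattice point of $R$, it keeps its stopping cell and $I$ is constant. The wedge between our two rays therefore contains a lattice point $v$ of $R$. By the spacing above it contains exactly one, which we find in $O(N)$ time by checking each vertical grid line.

Turn both rays towards $v$ and take the limiting arcs. If $j=1$ and one of these contains $s$, then $v=s$ and $\{s\}$ is a target. Otherwise both limiting arcs avoid the endpoints of $K$, and their intersection numbers still differ.

The ray through $v$ passes there from a cell $D_0$ to the diagonally opposite cell $D_1$. Until they stop, the two turning rays visit the same cells as this ray, except that each also visits one of the other two cells at $v$. If neither were stopped by its extra cell, the limiting arcs would coincide. So one is stopped by its extra cell $C$, and $D_0$ is free. The other is stopped by a cell $C'\ne C$, at a limiting point $e$ with $v\in[z_0,e]$.

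The difference of the limiting arcs is $J_W$ for $W=[v,e]$, up to orientation. Hence $W$ is an essential window.

If $D_1$ were blocked, we would have $e=v$. Pushing the vertex $v$ of $J_W$ into $D_1$ would then move the arc off the free space, contradicting its non-zero intersection number. So $D_1$ is free, and $v$ is a convex corner.

*A target from $z$.* Slide the viewpoint from $z_0$ to $z$, keeping the line through $v$. Before the viewpoint arrives, the line contains no other lattice point of $R$, so it visits the same cells. Since free space is closed, $[z,v]$ is free. This settles the case where the target is $\{s\}$.

For a window with $e\ne v$, the point $e$ moves along one side of $C'$. The line supporting that side misses $v$, so $e$ converges to its intersection with the line $zv$. The limiting segment $[z,e]$ is free. If $e=v$, the window does not move.

During this motion $J_W$ avoids the endpoints of $K$, except that when $j=1$ it may contain $s$ on arrival. In that case $\{s\}$ is a target on the same ray. Otherwise the limiting window is essential. ∎

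**Lemma 5:** Let $Q$ be a path with $O(N)$ segments between lattice points $s\in Y_0$ and $g\in Y_m$, and let $1\le j\le m$. In $O(N\log^2N)$ time one can find a point $z\in d_j$ and at most four targets that surround it.

**Proof:** At a sample $z_0$, apply Lemma 4 to $Q$ and to its reverse. This gives lattice points $v\in Y_{j-1}$ and $v'\in Y_j$ on opposite sides of $\ell$. The planar segment $[v,v']$ meets $\ell$ at a critical point $c(z_0)$. Call $z_0$ *low* if it is below $c(z_0)$, and *high* otherwise.

Suppose that the lowest sample is high. It is adjacent to the lower end $o$ of the gate, so $c(z_0)$ is at or below $o$. The segments $[o,v]$ and $[o,v']$ are free, and the cell below $o$ is blocked. Hence neither $v$ nor $v'$ is lower than $o$. It follows that $c(z_0)=o$, and the two targets from Lemma 4 surround $z=o$. The case where the highest sample is low is symmetric.

Otherwise, bisection over $O(\log N)$ samples finds consecutive samples $z_1,z_2$ with $z_1$ low and $z_2$ high. Let $z$ be the critical point between them if there is one, and let $z=z_1$ if there is none. Trying all denominators finds $z$ in $O(N)$ time.

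Both samples are adjacent to $z$. Thus $c(z_1)$ is at or above $z$, and $c(z_2)$ is at or below $z$. So $z$ lies in the convex hull of the four lattice points found at these samples.

Lemma 4 supplies a target on the ray from $z$ through each of these points. Keep one target on each distinct ray. None contains $z$, so they are disjoint. Moving points along their open rays from $z$ keeps $z$ in their convex hull. The retained targets therefore surround $z$. ∎

**Lemma 6:** Under the hypotheses of Lemma 5, one can compute in $O(N\log^2N)$ time:

- a path $Q^-$ in $Y_{<j}$ from $s$ to a point $a\in Y_{j-1}$ that is $s$ or a convex corner;
- a path $Q^+$ in $Y_{\ge j}$ to $g$ from a point $b\in Y_j$ that is $g$ or a convex corner;
- a link $azb$ in $Y$, with $z\in d_j$.

Both paths have $O(N)$ segments, and for every cost

$$\Phi_f^{Y_{<j}}(Q^-)+V_f(azb)+\Phi_f^{Y_{\ge j}}(Q^+)\le\Phi_f^Y(Q). \tag{6}$$

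**Proof:** Lemmas 5 and 3 give $z$, points $a_0,b_0$ and paths $Q_1,Q_2$ satisfying (3). The point $a_0$ may lie on the wrong side of the gate, so we apply Lemma 3 a second time.

Append $[a_0,z]$ to $Q_1$ and fold the result onto $Y_{<j}$. This gives a path $\bar Q$ from $s$ to $z$. Lemma 4 gives a target for $(\bar Q,z)$ in $Y_{j-1}$. Together with the endpoint target $\{z\}$, it surrounds $z$. Lemma 3, applied in $Y_{<j}$, gives a path $Q^-$ from $s$ to the near end $a$ of the first target. Using Lemma 1 and subadditivity,

$$\Phi_f^{Y_{<j}}(Q^-)+V_f([a,z])\le\Phi_f^{Y_{<j}}(\bar Q)\le\Phi_f^Y(Q_1)+V_f([a_0,z]).$$

Construct $Q^+$ and $b$ symmetrically. Adding the two inequalities and using (3) gives (6). There are a constant number of folds, and each increases the number of segments by at most a constant factor. ∎

**Lemma 7:** A path $Q$ in $F$ with lattice endpoints can be converted into a homotopic unit-step path with no larger $V_x$, $V_y$ or $x$-range. The time is linear in $V_x(Q)+V_y(Q)$ plus the number of segments.

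**Proof:** Let $\bar x(t)$ be the most recent integer value of the $x$-coordinate at or before time $t$. Define $\bar y(t)$ in the same way, and put $\bar q=(\bar x,\bar y)$. Each jump of $\bar x$ has size one and uses its own unit of $V_x(Q)$. The same holds for $\bar y$.

Subdivide at times $t_0<\dots<t_r$ so that, on each open interval, $Q$ stays in the relative interior of one grid face. Here a face is a vertex, a side or a cell. The closed face is contained in $F$, and $\bar q(t_{i-1})$ and $\bar q(t_i)$ are among its vertices. Join them by at most two of its sides, changing each coordinate at most once.

Each face is convex, so the old and new subpaths are homotopic within it, with their ends moving along the segments $[Q(t_i),\bar q(t_i)]$. These homotopies fit together and fix the endpoints of $Q$. The bounds on $V_x$, $V_y$, the range and the time follow from the construction. ∎

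**Lemma 8:** Let $azb$ be a path in $F$ of length $\lambda$ between distinct lattice points. In $O(\lambda\log^2(\lambda+1))$ time one can compute a path in $F$ from $a$ to $b$ whose interior vertices are convex corners and whose cost $V_f$ is at most $V_f(azb)$ for every $f$.

**Proof:** If $[a,b]\subseteq F$, return it. Otherwise the triangle $\Delta$ with vertices $a,z,b$ is non-degenerate. Put $\eta(p)=\pm\det(b-a,p-a)$, with the sign chosen so that $H=\eta(z)>0$. Let $S_t=\Delta\cap\{\eta=t\}$.

The segment $S_0$ is not free, while $S_H=\{z\}$ is. Bisect over the levels consisting of $H$ and the integers in $[0,H)$. This gives consecutive levels $t<t'$ such that $S_t$ is not free and $S_{t'}=[a',b']$ is free, where $a'\in[a,z]$ and $b'\in[z,b]$.

We claim that $S_{t'}$ contains a convex corner. Let $T=\Delta\cap\{t\le\eta\le t'\}$. Let $\mathcal C$ be the set of blocked cells whose interiors meet the interior of $T$. This set is non-empty, because $F$ is closed and $S_t\not\subseteq F$.

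All sides of $T$ other than $S_t$ are free. For $C\in\mathcal C$, the connected set $\operatorname{int}C\cap\{\eta>t\}$ therefore misses the boundary of $T$. Hence $C\cap\{\eta>t\}\subseteq T$. The maximum of $\eta$ on $C$ is an integer in $(t,t']$, so it equals $t'$.

Among the vertices on $S_{t'}$ of cells in $\mathcal C$, let $v\in C$ be the closest to $a'$. Suppose that an edge-neighbour $C'$ of $C$ at $v$ is blocked. Interior points of their common side near $v$ lie in $T\cap\{\eta>t\}$ and outside $F$. They are therefore interior to $T$, so $C'\in\mathcal C$. Now $v$ is the midpoint of another vertex of $C$ and another vertex of $C'$. Both have $\eta\le t'$, so both lie on $S_{t'}$. This contradicts the choice of $v$ and proves the claim.

Scan $S_{t'}$ for a convex corner $v$, and recurse on $aa'v$ and $vb'b$. Each change replaces a subpath by a free segment, so no $V_f$ increases.

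With $\tau=t'/H$, the two new triangles have total area $\tau(1-\tau)\operatorname{area}(\Delta)\le\frac14\operatorname{area}(\Delta)$. A triangle that is subdivided contains the non-collinear lattice points $a,b,v$, so its area is at least $\frac12$. The recursion depth is therefore $O(\log(\lambda+1))$.

At each depth, the paths have total length at most $\lambda$, and each has length at least one. Each needs $O(\log(\lambda+1))$ scans no longer than itself. This gives the time bound. ∎

**Theorem 1:** Let $F$ be the union of the closed free cells of a planar grid, and let $P$ be a grid-based path in $F$ from $s$ to $g$ with $n\ge2$ steps. Without preprocessing the map, WP computes in deterministic $O(n\log^3n)$ time a path $\hat P$ in $F$ from $s$ to $g$. Every vertex of $\hat P$ is $s$, $g$ or a convex corner. For every path $P'$ homotopic to $P$ and every planar test function $f$,

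$$V_f(\hat P)\le V_f(P'). \tag{7}$$

In particular:

1. $\operatorname{length}(\hat P)\le\operatorname{length}(P_{opt})$.
2. In every norm, $\hat P$ is no longer than $P'$.
3. The path $\hat P$ enters or leaves any given half-plane no more often than $P'$ does.

**Proof:** By Lemma 7, we may replace $P$ by a homotopic unit-step path with at most $2n$ steps.

*One call.* Consider a call on a path $P$ with $k$ steps and width $w\ge1$. Let $P_i$ be its projected pieces and $\Lambda_r$ its links. Lemma 2 and at most two applications of (6) give

$$\sum_i\Phi_f^F(P_i)+\sum_rV_f(\Lambda_r)\le\Phi_f^F(P). \tag{8}$$

Apply (8) to $V_x$ and $V_y$. By Lemma 7, the recursive calls receive at most $k$ steps in total. The links also have total length at most $k$. By Lemmas 2 and 6–8, the call takes $O(k\log^2n)$ time apart from its recursive calls.

All numbers have $O(\log n)$ bits. Every recursive call starts from lattice points. Within a call, new points are lattice points, samples, critical points or intersections of two lines with $O(\log n)$-bit coefficients. In Lemma 8, every new cutting line passes through a lattice point and is parallel to a lattice vector of length $O(n)$.

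*Depth.* Let $X=V_x(P)$. Apply (8) to the indicators of the two open half-planes beyond the $x$-range of $P$. The right-hand side is zero, so every piece stays in that range.

By (6) with $f=h_i$, no piece has $V_{h_i}$ larger than $X_i$. The left piece lies in $Y_{<j}$, so its horizontal variation is at most $\sum_{i<j}X_i\le X/2$. The same bound holds for the right piece. The middle piece lies on one side of $\ell$, so its unit-step version has width at most $w/2$.

Thus $Xw$ falls by a factor of at least two in every recursive call. It is $O(n^2)$ initially and at least one whenever $w\ne0$. The depth is $O(\log n)$, and the total time is $O(n\log^3n)$.

*Guarantee.* We prove $V_f(\hat P)\le L_f^F(P)$ by induction over the recursion. If $w=0$, then $P$ covers $[s,g]$. This segment is therefore free, and it minimizes every $V_f$. Otherwise the induction hypothesis, Lemmas 7 and 8, and (8) give

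$$V_f(\hat P)\le\sum_iL_f^F(P_i)+\sum_rV_f(\Lambda_r)\le L_f^F(P).$$

This is (7). The claim about vertices follows by the same induction from Lemmas 6 and 8.

The path $P_{opt}$ is polygonal (Hershberger and Snoeyink 1994), so statement 1 follows from (2). Every polygonal norm in the plane is a finite sum of functions $|\langle u,\cdot\rangle|$, and every planar norm is a limit of polygonal norms. This gives statement 2. Taking $f$ to be the indicator of a half-plane gives statement 3. ∎

## Lower Bounds

We now compare guarantee (1) with the two exact problems that imply it.

**Theorem 2:** Consider a possibly randomized algorithm that receives a grid-based path $P$ with at most $n$ steps, accesses the map only by probes, and succeeds with probability at least $2/3$ on every input. Its worst-case expected number of probes is:

1. $\Omega(n)$, if it returns a collision-free path from $s$ to $g$ satisfying (1);
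2. $\Omega(n^2)$, if it returns a path homotopic to $P$ of length at most $1.05\operatorname{length}(P_{opt})$;
3. $\Omega(n^2)$, if it returns a globally shortest path from $s$ to $g$.

The first two bounds hold even when $P$ is a shortest eight-connected grid path.

**Proof:** Suppose that two maps differ in one cell and no output is correct for both. Runs with the same random choices agree until that cell is probed. On either map, the cell must therefore be probed with probability at least $1/3$.

For statements 1 and 2, let the free space be $[0,2k]\times[0,k]$. Let $P$ go diagonally from $s=(0,0)$ to $(k,k)$, and then horizontally to $g=(2k,k)$. It has $2k$ steps and is a shortest grid path. It remains so when a cell disjoint from it is blocked.

On the unmodified map, the only output satisfying (1) is $[s,g]$. This segment crosses the interiors of $\Omega(k)$ cells disjoint from $P$. Blocking any one of them invalidates it. Summing the probe probabilities proves statement 1.

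For statement 2, every correct output on the unmodified map lies in the filled ellipse

$$E=\{p:|p-s|+|p-g|\le1.05\sqrt5\,k\}.$$

Since $1.05\sqrt5<1+\sqrt2$, the interior of the triangle with vertices $s,(k,k),g$ contains $\Omega(k^2)$ cells disjoint from $E$. Block one of them. When closed by $[g,s]$, the path $P$ winds once around this cell, while a path in $E$ has winding number zero. No output is correct for both maps, which proves statement 2.

For statement 3, let the free space consist of the two columns $[0,1]\times[0,2k+1]$ and $[k+1,k+2]\times[0,2k+1]$, joined by the corridors $[1,k+1]\times[2i,2i+1]$ for $0\le i\le k$. Let $P$ run from $(0,0)$ to $(k+2,0)$ through the top corridor, in $5k+2$ steps. In each other corridor, block one cell chosen uniformly and independently.

Unblocking the chosen cell of corridor $i$ creates a strictly shorter route. That cell must therefore be probed with probability at least $1/3$.

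Now fix the algorithm's random choices and the other corridors. Until the chosen cell is found, the probes in corridor $i$ follow a fixed sequence. So the cell is found within the first $\lfloor k/6\rfloor$ of these probes with probability at most $1/6$. With probability at least $1/6$, the algorithm therefore makes at least $k/6$ probes in corridor $i$. Summing over the $k$ corridors gives at least $k^2/36$ expected probes, and some fixed map attains this bound. ∎

On the empty rectangle used above, the vertical scans of HVG visit every lattice point. HVG therefore makes $\Omega(n^2)$ probes even when there is no obstacle inside the map.

## Conclusion & Future Work

On a planar grid that has not been preprocessed, a path no longer than the homotopic optimum can be found in $O(n\log^3n)$ time, while finding that optimum itself takes $\Omega(n^2)$ probes. WP meets the length guarantee for all norms at once and uses only rational arithmetic.

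These are worst-case results. WP has not been implemented, and we make no claim about its speed on benchmark maps. We also do not claim that its output is taut or that it is shorter than the output of HVG on each input. It remains open whether tautness can be added in near-linear time, and whether any of the three logarithmic factors is necessary.
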